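# On the Number of Subproblem Solves Needed by Bilevel Decomposition

Claude

*Autonomous unpublished manuscript*

A bilevel decomposition algorithm sees the subsystems of a partially separable program only through the optimal values and multipliers of their subproblems. We ask how many iterations it needs when the subsystems are polynomial programs with unknown real coefficients and the global variables lie in a box. The subproblems are solved exactly and globally, and the computations of the master are not counted. For linear subproblems that are never unbounded and return basic multipliers, we show that an exact solution can be found in a number of iterations that is polynomial in the dimensions and independent of the coefficients. For nonlinear subsystems whose master objective is convex and 1-Lipschitz, accuracy $\varepsilon$ is reached in $\log\log(1/\varepsilon)$ times polynomially many iterations, again uniformly in the coefficients. No constraint qualification, second-order condition or condition number is involved. For a normalized nonconvex quadratic-penalty master, $\log(1/\varepsilon)$ times polynomially many iterations give an $\varepsilon$-stationary point. The dependence on $\varepsilon$ is optimal in both nonlinear cases.

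*Key words:* bilevel decomposition; Benders decomposition; oracle complexity; semialgebraic optimization

*MSC subject classification:* Primary: 49M27; secondary: 90C60, 90C25, 14P10

**1. Introduction.** This paper concerns the *partially separable program* (PSP)

$$\min_{x\in X,\;y_1,\dots,y_K}\ \sum_{k=1}^K F_k(x,y_k)\qquad\text{s.t.}\quad c_k(x,y_k)\ge 0,\quad k=1,\dots,K, \tag{1}$$

with global variables $x\in X=[-1,1]^n$ and local variables $y_k$. A *bilevel decomposition algorithm* (BDA) minimizes the master objective

$$f(x)=\sum_{k=1}^K\ \inf_{y_k}\{F_k(x,y_k): c_k(x,y_k)\ge0\}. \tag{2}$$

In one *iteration*, the master chooses $x$, every subproblem is solved once, and the master receives $f(x)$ and a sensitivity vector. It never sees the functions $F_k,c_k$ or the local variables.

DeMiguel and Nogales [7] explain that engineers favor BDAs because existing subsystem codes can be reused. They compare BDAs with Schur interior-point methods, which work on the integrated problem, and they call for a convergence theory of BDAs as robust as that of integrated methods. Behind this lies a quantitative question. How many subproblem solves does it cost to keep the subsystems closed, and must that number depend on their conditioning?

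Two kinds of answer are known. The first is local. The Gauss-Seidel BDA of [7] converges superlinearly under strict complementarity, second-order sufficiency, and linear independence of the active subproblem constraints. DeMiguel and Murray [6] and Lou et al. [15] weaken the last assumption. For nonsmooth black-box objectives with additional structure, superlinear rates were obtained by Mifflin and Sagastizábal [17], Charisopoulos and Davis [4], and Gebken and Ulbrich [8]. The constants and neighborhoods in these results depend on the instance.

The second kind is global. Cutting-plane methods need $O(n\log(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$, which is optimal for general convex functions (Nemirovski and Yudin [18]). For linear subproblems, the setting of Benders [3], they give an exact solution after a number of iterations that grows with the encoding length of the data (Grötschel et al. [10]). Dadush et al. [5] replace the encoding length by the logarithm of a condition number, and Jiang [13] treats objectives with bounded integral minimizers. We know of no earlier polynomial bound that is free of such quantities.

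We make two main contributions. Let $N$ be the size of the problem, which counts variables, constraints, unknown coefficients and the logarithm of the degree, but not the magnitude or length of any coefficient. First, we show that a linear PSP can be solved exactly in $N^{O(1)}$ iterations of Benders type. Thus the number of subproblem solves can be made strongly polynomial. Second, we show that $N^{O(1)}\log\log(1/\varepsilon)$ iterations suffice for every polynomial PSP whose master objective is convex and 1-Lipschitz. This covers quadratic, second-order cone and semidefinite subproblems. The dependence on $\varepsilon$ is that of Newton's method near a nondegenerate solution, but here it holds from the first iteration and for arbitrarily degenerate instances. A simpler argument treats nonconvex masters, and lower bounds complete the picture.

| Master objective | Output | Iterations | Lower bound |
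|---|---|---|---|
| Linear subproblems (A.1) | exact minimizer | $N^{O(1)}$ | $\Omega(N)$ |
| Convex, Lipschitz (A.2) | $\varepsilon$-minimizer | $N^{O(1)}\log\log(1/\varepsilon)$ | $\Omega(\log\log(1/\varepsilon))$ |
| Bounded, semiconcave (A.3) | $\varepsilon$-stationary point | $N^{O(1)}\log(1/\varepsilon)$ | $\Omega(\log(1/\varepsilon))$ |

These are bounds on oracle complexity. Our masters manipulate objects of exponential size, so they are not practical, and they do not give a strongly polynomial algorithm for linear programming. The bounds improve on cutting-plane methods once the encoding length, or $\log(1/\varepsilon)$, exceeds a polynomial in $N$.

One might hope to identify the coefficients first and optimize afterwards, as can be done for analytic input-output maps (Sontag [21]). This fails for optimal value functions, because a coefficient may affect $f$ only on a tiny region at an unknown place, and that region may contain the minimizer. The polynomial-depth decision trees of Meyer auf der Heide [16] and Grigoriev [9] are close in spirit, but they apply tests of their own choice directly to the input. Our master keeps a finite list of candidate models. In polynomially many iterations it either solves the problem or refutes all the candidates at once, and each refutation lowers the dimension of the set of possible coefficients.

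Section 2 states the assumptions, and §3 presents two building blocks. Sections 4, 5 and 6 treat the linear, convex and nonconvex cases. Section 7 proves the lower bounds, and §8 concludes.

**2. Notation and assumptions.** Norms are Euclidean, the constants in $O(\cdot)$ are absolute, and $0<\varepsilon\le1/16$.

A *format* is a list of real polynomials $F_k,c_k$ in $(\theta,x,y_k)$ of degree at most $q$, where $q\ge2$ and $\theta\in\mathbb R^p$, $p\ge1$. The master knows the format but not $\theta$. For instance, $\theta$ may be the list of all coefficients. If there are $\ell$ local variables and $m$ constraints in total, the *size* is

$$N=n+p+\ell+m+\lceil\log_2q\rceil .$$

We write $f_\theta$ for (2) when the parameter matters. Corollary 6.1 removes the need to know the format. The master is a deterministic rule that maps the answers received so far to the next query or to the output.

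Each upper bound uses one of the following assumptions. Suppose first that the data are affine in $(x,y)$. Write the inequality $\sum_kF_k\le v$ together with the constraints as

$$A(\theta)(x,v,1)+W(\theta)y\le0 .$$

A *basic cut* is an inequality $\pi^TA(\theta)(x,v,1)\le0$, where $\pi$ spans an extreme ray of $\{\pi\ge0:W(\theta)^T\pi=0\}$. These are the Benders cuts given by vertices and extreme rays of the dual subproblems.

ASSUMPTION A.1. *The data are affine in $(x,y)$, and no subproblem is unbounded. If $f(x)=+\infty$, the answer is a basic cut that does not involve $v$ and is violated by $x$. Otherwise it is a basic cut $v\ge f(x)+g^T(x'-x)$ in the variables $(x',v)$.*

ASSUMPTION A.2. *The function $f$ is finite, convex and 1-Lipschitz on $\mathbb R^n$. The answer at $x\in\mathbb R^n$ is $f(x)$ and an arbitrary subgradient $g$.*

ASSUMPTION A.3. *We have $|f|\le1$ on $X$. The answer at $x\in X$ is $f(x)$ and a vector $g$ with $f(x')\le f(x)+g^T(x'-x)+\frac12\|x'-x\|^2$ for all $x'\in X$.*

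To illustrate these assumptions, give each subsystem a copy $z_k$ of $x$, and suppose the resulting subproblems have minimizers. For convex subsystems, the penalty $\gamma\|x-z_k\|_1$ of [7, §6] yields A.2 after scaling. The penalty parameter then enters our bound only inside the double logarithm. For arbitrary subsystems, the penalty $\frac\gamma2\|x-z_k\|^2$ yields A.3 after scaling, with $g$ proportional to $\sum_k(x-z_k)$. Note that A.2 restricts only the function $f$. A semidefinite constraint may therefore be written in the format as an equation with right-hand side $YY^T$.

We use four classical results.

FACT F.1 (centerpoints; Grünbaum [11]). *Every nonzero finite Borel measure on $\mathbb R^d$ has a centerpoint, that is, a point such that each closed halfspace containing it carries at least $1/(d+1)$ of the mass.*

By separation, a centerpoint lies in every open or closed convex set that carries the measure.

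FACT F.2 (Bézout; Heintz [12]). *If a polynomial $P$ does not vanish identically on an irreducible complex variety $Z$, then the components of $Z\cap\{P=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\deg P\cdot\deg Z$. A system of $r$ polynomial equations of degree at most $\Delta$ in $r$ unknowns has at most $\Delta^r$ nonsingular solutions.*

FACT F.3 (quantifier elimination; Renegar [19]). *A formula with $\ell\ge1$ existentially quantified real variables, $k\ge1$ free variables, and $m$ polynomials of degree at most $q\ge2$ is equivalent to a Boolean combination of sign conditions on polynomials whose number and degrees are $(mq)^{O(\ell k)}$.*

FACT F.4 (Basu et al. [2, Ch. 7]). *A family of $M$ polynomials of degree at most $D\ge2$ on $\mathbb R^p$ realizes at most $(MD)^{O(p)}$ sign vectors.*

**3. Two building blocks.** The first block is a search with respect to a prior measure. The second manages the candidate models.

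**3.1. Centerpoint search.** Let $\Phi$ be convex on an open convex subset of $\mathbb R^d$ that carries a finite measure $\mu$. The *centerpoint search* (see Basu and Oertel [1]) repeats the following step $k$ times, or until $\mu=0$. Evaluate $\Phi$ and a subgradient $g$ at a centerpoint $z$ of $\mu$, and restrict $\mu$ to $\{z':g^T(z'-z)<0\}$. The search returns the best point evaluated.

PROPOSITION 3.1. *If a Borel set $Y$ carries more than a fraction $e^{-k/(d+1)}$ of the initial mass, then the point returned has value at most $\sup_Y\Phi$.*

PROOF. By F.1, at most a fraction $e^{-k/(d+1)}$ of the mass survives. So some $z'\in Y$ is discarded at some query $z$, and convexity gives $\Phi(z)\le\Phi(z')$. □

**3.2. Elimination of models.** Let $\mathcal Q$ be a finite set of real polynomials in $(\theta,z)$, where $z=(x,v)\in\mathbb R^{n+1}$. Let $D\ge2$ bound the sum of their degrees. A point $z$ is *compatible* with $\theta$ if $Q(\theta,z)=0$ for some $Q\in\mathcal Q$ with $Q(\theta,\cdot)\not\equiv0$. A point $z$ *refutes* a polynomial $\Gamma$ if it is compatible with the true parameter and $\Gamma(z)\ne0$.

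The scheme in Figure 1 calls an *inner routine*. This routine receives a nonzero real polynomial $\Gamma$, and either solves the master problem or returns a point that refutes $\Gamma$.

> **Initialization:** Set $\mathcal Z_0=\{\mathbb C^p\}$.
>
> **For** $j=0,1,\dots,p$
>
> (i) **Candidates:** For each $Z\in\mathcal Z_j$, let $P_Z$ be the product of those $Q\in\mathcal Q$ that do not vanish identically on $Z\times\mathbb C^{n+1}$. Choose $\theta_Z\in Z$ with $P_Z(\theta_Z,\cdot)\not\equiv0$.
>
> (ii) **Inner routine:** Call it with $\Gamma_j(z)=\prod_{Z\in\mathcal Z_j}|P_Z(\theta_Z,z)|^2$. Stop if it solves the problem. Otherwise let $z_j$ be the refuting point.
>
> (iii) **Update:** Let $\mathcal Z_{j+1}$ consist of the irreducible components of the sets $Z\cap\{P_Z(\cdot,z_j)=0\}$, $Z\in\mathcal Z_j$.

FIGURE 1. Model-elimination BDA.

PROPOSITION 3.2. *The scheme solves the problem in one of its $p+1$ calls, and every $\Gamma_j$ has degree at most $2D^{p+1}$.*

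PROOF. The point $\theta_Z$ exists because $Z\times\mathbb C^{n+1}$ is irreducible. Since $P_Z(\theta_Z,z_j)\ne0$, the equation imposed in step (iii) is nontrivial on every $Z\in\mathcal Z_j$. By F.2 and induction, the members of $\mathcal Z_j$ have dimension $p-j$ and total degree at most $D^j$. Hence $\deg\Gamma_j\le2D^{j+1}$, and $\mathcal Z_{p+1}$ would be empty.

Suppose the true $\theta$ lies in $Z\in\mathcal Z_j$. The polynomial $Q$ that makes $z_j$ compatible with $\theta$ is a factor of $P_Z$, so $\theta$ lies in a member of $\mathcal Z_{j+1}$. Thus no list is empty, and $p+1$ refutations are impossible. □

**4. The linear case.** In this case the inner routine is a centerpoint search among finitely many vertices.

THEOREM 4.1. *Under Assumption A.1, there is a BDA that finds an exact minimizer of $f$ over $X$, or detects infeasibility, in $O(n^2p^2N)$ iterations.*

PROOF. An extreme ray with support $I$ spans the kernel of $W_I^T$, where $W_I$ consists of the rows indexed by $I$. So $W_I$ has rank $|I|-1$. Choose a set $J$ of $|I|-1$ independent columns. By Cramer's rule, the affine function defining the cut is a nonzero multiple of

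$$Q_{I,J}(\theta,x,v)=\det\big[\,W_{I,J}(\theta),\ A_I(\theta)(x,v,1)\,\big].$$

Let $\mathcal Q$ consist of all these determinants. Then $\log D=O(N)$. A returned cut with constant left-hand side proves infeasibility. Any other returned cut defines a hyperplane, all of whose points are compatible with $\theta$.

Let $\Gamma\ne0$ have degree at most $\Delta$. Its zero set contains at most $\Delta$ hyperplanes. Add to these the $2n$ hyperplanes $x_i=\pm1$ and the hyperplane $v=0$. Let $C$ be the set of $x\in X$ such that some $(x,v)$ is the unique common point of $n+1$ listed hyperplanes. Then $|C|\le(\Delta+2n+1)^{n+1}$.

While $C\ne\emptyset$, query a centerpoint $x$ of the counting measure on $C$, and proceed as follows.

- If the hyperplane of the returned cut is not listed, it contains a point with $\Gamma\ne0$. Return this refuting point.
- If the cut is a listed feasibility cut, delete from $C$ the points that violate it.
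- If the cut is a listed optimality cut, delete the points $x'$ with $g^T(x'-x)\ge0$.

Each deletion removes a closed halfspace containing $x$. So $C$ is exhausted after $O(n^2\log(\Delta+n))$ iterations.

Suppose this happens, and consider the relaxed master problem: minimize $v$ subject to $x\in X$ and the cuts received in this call. If it is infeasible, so is (1). Assume it is feasible. Some optimality cut must have been received, since otherwise a vertex of its section $v=0$ would give a point of $C$ that is never deleted. The relaxed problem therefore has an optimal vertex $(x',v')$, and $x'$ was initially in $C$. This point satisfies the feasibility cuts, so it was deleted by an optimality cut, at a query $x$ say. Hence

$$\min_Xf\ \ge\ v'\ \ge\ f(x)+g^T(x'-x)\ \ge\ f(x),$$

and the best query of this call is optimal. Proposition 3.2, with $\log\Delta=O(pN)$, completes the proof. □

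The theorem does not rely on messages of unbounded precision. Suppose the data are integers with a known bound on their length. We may then drop from the list every hyperplane whose equation is longer than Cramer's rule allows, so that the points of $C$ have polynomial encoding length. The set of centerpoints is an intersection of convex hulls of subsets of $C$, and its vertices also have polynomial length [10, §6.2].

**5. The convex case.** Throughout this section, A.2 holds. We replace $f$ by $f+2\,\mathrm{dist}(\cdot,X)$, which adds $O(n)$ local variables and constraints to the format. Projection onto $X$ does not increase the new function. It is convex and 3-Lipschitz, it attains its minimum $f^*$ at some $x^*\in X$, and

$$f(x)-f^*\ge\|x\|-\sqrt n . \tag{3}$$

Apply F.3 to the formula "$f_\theta(x)<v$". This gives a set $\mathcal Q$ with $\log D=O(N^3)$. Every point $(x,f(x))$ is compatible with the true $\theta$. Indeed, otherwise all the signs would be constant near that point, and so would the truth value of the formula. It therefore suffices for the inner routine to find an $\varepsilon$-minimizer, or a point $x$ with $\Gamma(x,f(x))\ne0$.

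The vertices of §4 are replaced by *frames*, which are affine coordinate systems adapted to the level sets of $f$. We will show that, at each scale, the frames in which the surface $\Gamma=0$ can imitate the graph of $f$ have small total volume. A centerpoint search either finds a good frame among them or fails. A failure leads to a refutation.

**5.1. Discrepancies.** For a nonzero polynomial $\Gamma(x,v)$, let $\Gamma^\circ$ be the product of its distinct irreducible factors that involve $v$. Then $\Gamma^\circ$ and $\partial_v\Gamma^\circ$ are coprime. Let $\varphi$ be any convex function with a known Lipschitz constant. An answer $(x,\varphi(x),g)$ is a *discrepancy* for $\Gamma$ if, at $(x,\varphi(x))$, either $\Gamma^\circ\ne0$, or $\partial_v\Gamma^\circ\ne0$ and $g\ne-\nabla_x\Gamma^\circ/\partial_v\Gamma^\circ$.

PROPOSITION 5.1. *After a discrepancy, two more queries give a point $x'$ with $\Gamma(x',\varphi(x'))\ne0$.*

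PROOF. Suppose $\Gamma^\circ(x,\varphi(x))\ne0$. The Lipschitz constant determines a neighborhood of $x$ on which this remains true. Query a point of it at which the factors independent of $v$ do not vanish.

Otherwise, the zero set of $\Gamma^\circ$ near $(x,\varphi(x))$ is the graph of a smooth function $\psi$, and $h=g-\nabla\psi(x)\ne0$. For small $s>0$,

$$\varphi(x+sh)\ge\varphi(x)+sg^Th>\psi(x+sh),$$

and the point $(x+sh,\varphi(x+sh))$ stays in the region where this description of the zero set is valid. A suitable $s$ is determined by known quantities. Querying $x+sh$ returns us to the first case. □

The next result finds a root exactly unless the model is refuted. Its proof contains a Bernstein-type inequality for algebraic functions; compare Roytwarf and Yomdin [20].

PROPOSITION 5.2. *Let $\varphi:\mathbb R\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\varphi(0)\le-\sigma<0<\varphi(1)$ and $\Lambda,\sigma$ known. Let $G(\lambda,y)\ne0$ have degree at most $\Delta$, where $\Delta\ge2$. With $O(\log\Delta+\log\log(4\Lambda/\sigma))$ queries, one finds the root $\lambda_0\in(0,1)$ of $\varphi$ or a point $\lambda$ with $G(\lambda,\varphi(\lambda))\ne0$.*

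PROOF. We look for a discrepancy and may assume that it is not immediate, so $G^\circ=\sum_ka_k(\lambda)y^k$ is nonconstant. Form a finite set $\mathcal S$ from $0$, $1$, the real parts of the complex roots of all nonzero $a_k$, and the real roots of the resultant of $G^\circ$ and $\partial_yG^\circ$. Between consecutive points of $\mathcal S$, the real zeros of $G^\circ$ are simple. They form analytic branches $y=\psi(\lambda)$, each identically zero or nowhere zero.

Implicit differentiation gives $\psi\psi''-\psi'^2=P(\lambda,\psi)/(\partial_yG^\circ)^3$ for a polynomial $P$ of degree at most $3\Delta$. Add to $\mathcal S$ the $\lambda$-coordinates of the real common zeros of $P$ and the irreducible factors of $G^\circ$ that do not divide $P$. Then $|\mathcal S|=O(\Delta^2)$. Between consecutive points of $\mathcal S$, the logarithm of every positive branch is convex or concave.

We claim that every positive branch satisfies

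$$\frac{|\psi'(\lambda)|}{\psi(\lambda)}\le\frac{C}{\mathrm{dist}(\lambda,\mathcal S)},\qquad C=4\Delta^3\log(4\Delta). \tag{4}$$

Let $I$ be the interval with center $\lambda$ and half-length $\mathrm{dist}(\lambda,\mathcal S)/(2\Delta)$. On $I$, each nonzero $|a_k|$ stays within a factor 2 of its value at $\lambda$. At a zero of $G^\circ$, the largest term $|a_ky^k|$ is at most $\Delta$ times the second largest. So, on $I$, the function $\log\psi$ stays within $\log(4\Delta)$ of one of the at most $\Delta^2$ numbers $\log|a_l(\lambda)/a_k(\lambda)|/(k-l)$. By continuity, its oscillation on $I$ is at most $2\Delta^2\log(4\Delta)$. Convexity or concavity now gives (4).

For $\lambda\in[0,1]$, convexity and the Lipschitz bound give

$$\sigma|\lambda-\lambda_0|\le|\varphi(\lambda)|\le\Lambda|\lambda-\lambda_0| .$$

We stop if a query hits $\lambda_0$. Binary search on the sign of $\varphi$ locates $\lambda_0$ between consecutive points of $\mathcal S$, and one more query identifies the nearer one, $a$. The distance $\varrho=|\lambda_0-a|$ lies between $|\varphi(a)|/\Lambda$ and $|\varphi(a)|/\sigma$. Bisection on $\log\varrho$ determines it within a factor 2 in $O(1+\log\log(4\Lambda/\sigma))$ queries. Then $O(\log C)$ ordinary bisections give a point $\lambda$ with $0<\lambda-\lambda_0<\varrho/(2C)$.

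The subgradient at this point satisfies

$$\frac g{\varphi(\lambda)}\ge\frac1{\lambda-\lambda_0}>\frac{2C}\varrho\ge\frac C{\mathrm{dist}(\lambda,\mathcal S)} .$$

By (4), the answer is a discrepancy for $G$, and Proposition 5.1 applies. □

**5.2. Frames.** A *frame* $T=(b,B)$ is an affine map $u\mapsto b+Bu$, where $B$ is lower triangular with positive diagonal. The frames form a group under composition. They also form an open convex subset of $\mathbb R^d$, where $d=n(n+3)/2$. The map $S\mapsto TS$ is affine, with Jacobian $\prod_iB_{ii}^{i+1}$. Hence the measure

$$dT=\prod_iB_{ii}^{-(i+1)}\,db\,dB$$

is left invariant.

Let $\mathcal O=\mathrm{conv}\{\pm e_1,\dots,\pm e_n\}$, which contains the ball of radius $1/\sqrt n$. For $0<t\le1$, define

$$\hat f(T)=\max_{u\in\mathcal O}f(Tu),\qquad\Phi_t(T)=\frac{\hat f(T)-f^*}t-\log\det B,\qquad e_t(T)=\Phi_t(T)-\inf\Phi_t .$$

The function $\Phi_t$ is convex. A subgradient, and its value up to a fixed additive constant, cost $2n$ iterations. It is a relative of the potential in the inscribed ellipsoid method (Tarasov et al. [22]).

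By (3), the columns of $B$ have norm at most $\hat f(T)-f^*+n$. Hadamard's inequality then gives $\log\det B\le n\log n+\hat f(T)-f^*$, so that $\Phi_t\ge-n\log n$. In particular, the frame $T_0=(0,nI)$ satisfies $e_1(T_0)\le3(n+\sqrt n)\le6n$.

Let $\mathcal N$ be the cube of frames whose entries are within $1/(8n)$ of those of $(0,I/2)$. Its Lebesgue measure is $(4n)^{-d}$, and its invariant measure is at least that. Every $S\in\mathcal N$ maps $\mathcal O$ into itself and has diagonal entries above $1/e$. Therefore

$$\Phi_t(TS)\le\Phi_t(T)+n\qquad(S\in\mathcal N). \tag{5}$$

Put $R=4(2\sqrt n)^{n-1}e^{7n+3}$.

PROPOSITION 5.3. *Let $T$ be a frame and $0<t\le1$.*

(i) *We have $\hat f(T)-f^*\le2t(n+e_t(T))$ and $e_{t/2}(T)\le3e_t(T)+2n$.*

(ii) *If $e_t(T)\le6n$ and $f(Tu)\le\hat f(T)+3t$, then $\|u\|<R$.*

(iii) *There is a local step, costing $O(n^7)$ iterations, that decreases $\Phi_t$ by at least $2n$ whenever $e_t(T)>6n$.*

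PROOF. (i) The frame $((b+x^*)/2,B/2)$ has potential at most $\Phi_t(T)-(\hat f(T)-f^*)/(2t)+n\log2$. This gives the first inequality. The second follows because $\Phi_{t/2}=\Phi_t+(\hat f-f^*)/t\ge\Phi_t$.

(ii) Suppose $f(Tu)\le\hat f(T)+3t$ and $\|u\|\ge R$. By convexity, we may assume $\|u\|=R$. The set $\frac12[0,u]+\frac12\mathcal O$ contains the ellipsoid centered at $u/4$ with semiaxis $R/4$ along $u$ and all other semiaxes $1/(2\sqrt n)$. By Cholesky factorization, this ellipsoid is the image of the unit ball under a frame $S$. Its determinant is $e^{7n+3}$, so

$$\Phi_t(TS)\le\Phi_t(T)-7n . \tag{6}$$

This is impossible when $e_t(T)\le6n$. For later use, note that the diagonal entries of this $S$ are eigenvalues, and hence at least $1/(2\sqrt n)$.

(iii) Write $|S|=\max_{u\in\mathcal O}\|Su\|$, which bounds the translation and the columns of $S$. Let $e_t(T)>6n$. We first show that some frame $S$, with $|S|\le R^2$ and diagonal entries at least $1/(2\sqrt n)$, satisfies $\Phi_t(TS)\le\Phi_t(T)-3n$.

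Choose $S^*$ with $\Phi_t(TS^*)\le\Phi_t(T)-6n$, and put $S_a=(1-a)\mathrm{Id}+aS^*$. If $|S_{1/2}|\le R^2$, take $S=S_{1/2}$. Otherwise choose $a<1/2$ with $|S_a|=R^2$. Since $\Phi_t(TS_a)\le\Phi_t(T)$, there is a point $u'$ with $\|u'\|=R^2$ and $f(Tu')\le\hat f(T)+2nt\log R$. As $2n\log R\le R$, the point $u=u'/R$ has norm $R$ and satisfies $f(Tu)\le\hat f(T)+t$. Take the frame $S$ of (6).

Now apply the centerpoint search to $S'\mapsto\Phi_t(TS')$, with Lebesgue measure on $\{|S'|\le R^2\}$. This set has measure at most $(2R^2)^d$. It contains $S\mathcal N$, which has measure at least $(8n^{3/2})^{-d}$. By (5), the potential on $S\mathcal N$ is at most $\Phi_t(T)-2n$. Proposition 3.1 shows that $O(d^2\log R)$ evaluations suffice. □

To *refine* a frame at scale $t$, apply the local step repeatedly. At the first step that fails to gain $2n$, declare success and return the frame from which that step started. Declare failure if twenty consecutive steps gain $2n$. A successful refinement returns a frame with $e_t\le6n$, and refinement succeeds whenever the initial frame has $e_t<40n$.

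**5.3. Probes.** Put $r=d+1$. We identify $\mathbb R^r$ with the space of vector fields

$$V(u,w)=(\beta+Mu,\ \alpha),\qquad\beta\in\mathbb R^n,\quad M\text{ lower triangular},\quad\alpha\in\mathbb R,$$

on $\mathbb R^{n+1}$. A field of unit norm is 1-Lipschitz. We call a closed convex set $E\subset\mathbb R^{n+1}$ *round* if it contains $\mathcal O\times[0,\infty)$ and its part with $w\le2$ lies in the ball of radius $4R$ about the origin. The next result shows that every field crosses the boundary of a round set transversally, at a place that is easy to find.

PROPOSITION 5.4. *There are $\delta>0$ and a finite set $\mathcal G\subset\mathbb R^{n+1}$, depending only on $n$, with $\log(1/\delta)=O(n\log2n)$ and $\log|\mathcal G|=O(n^2\log2n)$, that have the following property. For a round set $E$ and a unit field $V$, one can find with $O(n\log 2n)$ membership tests two points $\omega,\omega'\in\mathcal G$ such that:*

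(i) *$\|\omega'-\omega\|\le1$, the ball of radius $\delta$ about $\omega$ lies in $E$, and $\omega'\notin E$;*

(ii) *at the point $z$ where $[\omega,\omega']$ leaves $E$, every nonzero outer normal $\nu$ satisfies*

$$|\nu^TV(z)|\ge\delta\,\nu^T(\omega'-\omega)>0 .$$

PROOF. Put

$$\rho=\frac1{2\sqrt n},\qquad s_0=96n^3R,\qquad s_1=6Rs_0,\qquad\eta=\frac\rho{32Rs_1},\qquad\delta=\frac{\eta\rho}2 .$$

Let $\mathcal G$ be a minimal $\delta$-net of the ball of radius $6R$. For $\|u_0\|\le\rho$, the ball of radius $\rho$ about $z_0=(u_0,1)$ lies in $E$. Consider the rational curve

$$z(s)=(u(s),\,1+s\alpha),\qquad u(s)=(I-sM)^{-1}(u_0+s\beta).$$

It satisfies $z(s)-sV(z(s))=z_0$, also at removable singularities. We claim that $u_0$ and the sign of $s$ can be chosen so that the curve reaches norm $5R$ with $|s|\le s_1$, while staying in $\{w\le2\}$.

If $|\alpha|\ge1/s_0$, take $u_0=0$ and $s\alpha<0$. The last coordinate is then below $-5R$ at $|s|=s_1$. If $|\alpha|<1/s_0$, then $w\le2$ for all $|s|\le s_0$, and there are two cases.

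- Suppose $|M_{ii}|\ge1/s_0$ for some $i$, and let $s^*=1/M_{ii}$. Choose $u_0$ so that $u_0+s^*\beta$ is outside the range of the singular matrix $I-s^*M$. Then $u(s)$ is unbounded near $s^*$.
- Suppose all $|M_{ii}|<1/s_0$. The mean of $\|\beta+Mu_0\|^2$ over the points $u_0=\pm\rho e_i$ is $\|\beta\|^2+\rho^2\|M\|_F^2/n\ge1/(16n^2)$. Choose one of them with $\|\beta+Mu_0\|\ge1/(4n)$. For $|s|\le s_0/(2n)$, we have $\det(I-sM)\in[1/2,2]$. The polynomial $\det(I-sM)(u(s)-u_0)$ has degree at most $n$, and its derivative at $0$ is $\beta+Mu_0$. By Bernstein's inequality, its norm reaches $s_0/(8n^3)$ on that interval. So $\|u(s)-u_0\|$ reaches $6R$.

This proves the claim. Stop the curve when its norm first equals $5R$. It then runs from a point of $E$ to a point outside $E$. Each nonconstant coordinate takes any value at most $n$ times, so the length of the curve is at most $10n(n+1)R$. Bisection with respect to arc length gives points $z_-\in E$ and $z_+\notin E$ on the curve with $\|z_+-z_-\|\le\eta$. Write $z_-=z(s)$.

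By convexity, the ball of radius $\eta\rho$ about $z_-+\eta(z_0-z_-)$ lies in $E$. Likewise, the ball of radius $\eta\rho$ about $z_++\eta(z_+-z_0)$ misses $E$. Choose $\omega,\omega'\in\mathcal G$ within $\delta$ of these two centers. The segment $[\omega,\omega']$ lies within $8R\eta$ of $z_-$, and (i) follows.

At the exit point $z$,

$$\|z-sV(z)-z_0\|\le(1+s_1)\,8R\eta\le\rho/2 .$$

So the ball of radius $\rho/2$ about $z-sV(z)$ lies in $E$. For an outer normal $\nu$ at $z$, this gives $s\,\nu^TV(z)\ge\rho\|\nu\|/2$, and hence $|\nu^TV(z)|\ge\delta\|\nu\|$. Finally, (i) implies $0<\nu^T(\omega'-\omega)\le\|\nu\|$. □

Now fix a scale $t$ and a nonzero polynomial $\Gamma$ of degree at most $\Delta$, where $\Delta\ge2$. An *extended frame* $\Xi=(T,\tau)$, with $\tau\in\mathbb R$, is the map $(u,w)\mapsto(Tu,\tau+tw)$. We give the extended frames the measure $dT\,d\tau/t$.

Let $\mathcal W_t$ be the set of extended frames with the following property. Writing $H=\Gamma^\circ\circ\Xi$, there are $\omega_i,\omega_i'\in\mathcal G$ and $\lambda_i\in(0,1)$, for $i=1,\dots,r$, such that the points $z_i=\omega_i+\lambda_i(\omega_i'-\omega_i)$ satisfy $H(z_i)=0$, and the linear forms

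$$a_i(V)=\frac{\nabla H(z_i)^TV(z_i)}{\nabla H(z_i)^T(\omega_i'-\omega_i)} \tag{7}$$

have nonzero denominators and $|\det(a_1,\dots,a_r)|>(\delta/2)^r$.

The set $\mathcal W_t$ is open and depends on $\Gamma$ but not on $f$, so the master knows it. The following estimate is the key to the proof, because it does not depend on $t$ or on the coefficients of $\Gamma$.

PROPOSITION 5.5. *The measure of $\mathcal W_t$ is at most $(2|\mathcal G|^2\Delta/\delta)^r$.*

PROOF. Fix the $r$ segments, and let $\mathcal I$ be the set of pairs $(\Xi,\lambda)$ that satisfy the conditions above. The denominators in (7) are nonzero, so $\mathcal I$ is locally the graph of a smooth function $\lambda(\Xi)$.

Use the local coordinates $V\mapsto\Xi\circ(\mathrm{Id}+V)$. In these coordinates, our measure has density 1 at $V=0$, and implicit differentiation gives $d\lambda_i=-a_i(V)$. So $\lambda(\Xi)$ has Jacobian larger than $(\delta/2)^r$ with respect to that measure.

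For fixed $\lambda$, the extended frames with $(\Xi,\lambda)\in\mathcal I$ are nonsingular solutions of the $r$ equations $\Gamma^\circ(\Xi z_i)=0$. These have degree at most $\Delta$ in the $r$ unknowns $(b,B,\tau)$. By F.2, there are at most $\Delta^r$ such solutions. Since $\lambda$ ranges over the unit cube, the area formula shows that the projection of $\mathcal I$ onto the extended frames has measure at most $(2\Delta/\delta)^r$. Now sum over the $|\mathcal G|^{2r}$ choices of segments. □

**5.4. The algorithm.** Let $\mu_t$ be the restriction of our measure to $\mathcal W_t$, projected onto the frames by $(T,\tau)\mapsto T$. The *test at scale $t$* runs the centerpoint search for $\Phi_t$ and $\mu_t$, with

$$k=1+\big\lceil(d+1)\log\big((4n)^d(2|\mathcal G|^2\Delta/\delta)^r\big)\big\rceil$$

steps, and then refines the result. The test fails if $\mu_t=0$ or if the refinement fails.

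For a frame $T$, define

$$\mathcal A_t(T)=\{(TS,\tau):S\in\mathcal N,\ \hat f(T)\le\tau\le\hat f(T)+t\}.$$

Call $\Xi$ *generic* if $\Gamma^\circ(\Xi\omega)\ne0$ for all $\omega\in\mathcal G$, and no segment with endpoints in $\Xi\mathcal G$ meets the set $\{\Gamma^\circ=\partial_v\Gamma^\circ=0\}$. That set has codimension at least 2, and $\Xi\mapsto\Xi z$ is a surjective affine map for each $z$. Hence almost every $\Xi$ is generic.

The inner routine is stated in Figure 2.

> **Initialization:** Let $J=\lceil\log_2(14n/\varepsilon)\rceil$. Run the test at scale $2^{-J}$. If it succeeds with the frame $(b,B)$, return $b$ as an $\varepsilon$-minimizer.
>
> (i) **Scale search:** Count scale 1 as a success, with frame $T_0$. By binary search, find $j<J$ with a success at scale $2^{-j}$ and a failure at scale $t=2^{-j-1}$.
>
> (ii) **Choice of frame:** Refine the successful frame at scale $t$, obtaining $T$. Choose a generic $\Xi\in\mathcal A_t(T)\setminus\mathcal W_t$, and let $E=\Xi^{-1}(\mathrm{epi}\,f)$.
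>
> (iii) **Probing:** For $i=1,\dots,r$:
>
> (a) Choose a unit field $V_i$ annihilated by $a_1,\dots,a_{i-1}$. Find $\omega_i,\omega_i'$ by Proposition 5.4.
>
> (b) Find the exit point $z_i$ of $[\omega_i,\omega_i']$ from $E$ by Proposition 5.2, and query $f$ at the corresponding $x$.
>
> (c) If step (b) gives a discrepancy for $\Gamma$, return a refuting point by Proposition 5.1. Otherwise define $a_i$ by (7).

FIGURE 2. Inner routine for the convex case.

**5.5. Convergence.** We now verify that the routine is well defined and always returns.

PROPOSITION 5.6. *The routine of Figure 2 returns an $\varepsilon$-minimizer or a refuting point within $O(n^8\log\Delta\,\log\log(1/\varepsilon))$ iterations.*

PROOF. A success at scale $2^{-J}$ gives $f(b)-f^*\le14n2^{-J}\le\varepsilon$, by Proposition 5.3(i). Otherwise, the frame found in step (i) has $e_t\le20n$, by the same proposition. So the refinement in step (ii) succeeds, and $e_t(T)\le6n$.

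*The choice of $\Xi$ is possible.* Suppose $\mathcal A_t(T)\setminus\mathcal W_t$ were a null set. Then $\mu_t(T\mathcal N)\ge(4n)^{-d}$ by left invariance. By (5) and Propositions 3.1 and 5.5, the search at scale $t$ would have returned a frame with $e_t\le7n$. The test at that scale would then have succeeded, but it failed.

*The set $E$ is round.* Write $\Xi=(TS,\tau)$. Since $S\mathcal O\subset\mathcal O$ and $\tau\ge\hat f(T)$, the set $E$ contains $\mathcal O\times[0,\infty)$. Let $(u,w)\in E$ with $w\le2$. Proposition 5.3(ii) gives $\|Su\|<R$. The matrix of $S$ is within $1/8$ of $I/2$ in norm, and its translation has norm at most $1/8$, so $\|u\|\le3R$. Proposition 5.3(i) gives $w\ge-14n-1\ge-R$. Thus $\|(u,w)\|\le4R$. A membership test for $E$ costs one iteration.

*Step (b) is possible.* Write $\Xi(\omega_i+\lambda(\omega_i'-\omega_i))=(x(\lambda),v(\lambda))$, and put

$$\varphi(\lambda)=f(x(\lambda))-v(\lambda),\qquad G(\lambda,y)=\Gamma^\circ(x(\lambda),v(\lambda)+y).$$

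Genericity gives $G\ne0$. Proposition 5.4(i) gives $\varphi(0)\le-t\delta$ and $\varphi(1)>0$. By (3), the columns of the matrix of $TS$ have norm at most $15n$, so $\varphi$ is $46n^{3/2}$-Lipschitz. Since $t\ge\varepsilon/(28n)$, Proposition 5.2 uses $O(\log\Delta+\log2n+\log\log(1/\varepsilon))$ iterations. It returns the exit point, or a point where $\Gamma^\circ(x,f(x))\ne0$. The latter is a discrepancy for $\Gamma$.

*A discrepancy must occur.* Suppose none does. Then $\Gamma^\circ$ vanishes at each $\Xi z_i$, and $\partial_v\Gamma^\circ\ne0$ there by genericity. Moreover, $\nabla\Gamma^\circ$ is parallel to $(g,-1)$ at that point, where $g$ is the returned subgradient. So $\nabla H(z_i)$ is a nonzero multiple of an outer normal of $E$ at $z_i$. Proposition 5.4(ii) shows that $a_i$ is well defined and that $|a_i(V_i)|\ge\delta$.

The unit vector $V_i$ is annihilated by $a_1,\dots,a_{i-1}$, so $a_i$ has distance at least $\delta$ from their span. Hence $|\det(a_1,\dots,a_r)|\ge\delta^r$. This puts $\Xi$ in $\mathcal W_t$, contrary to its choice.

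*Cost.* One test costs $O(n^5\log\Delta+n^7\log2n)$ iterations, and there are $O(\log J)$ tests. Steps (ii) and (iii) also fit within the stated bound. □

THEOREM 5.1. *Under Assumption A.2, there is a BDA that finds $x\in X$ with $f(x)\le\min_Xf+\varepsilon$ in*

$$O\big(n^8p^2N^3\log\log(1/\varepsilon)\big)$$

*iterations, for every value of the unknown coefficients.*

PROOF. Use the routine of Figure 2 in the scheme of Figure 1, and project its output onto $X$. By Proposition 3.2, there are at most $p+1$ calls, each with $\log\Delta=O(p\log D)=O(pN^3)$. □

**6. The nonconvex case.** Under A.3, we call $x\in X$ *$\varepsilon$-stationary* if the returned vector satisfies $g^T(x'-x)\ge-\varepsilon$ for all $x'\in X$. The next proof adapts the majority argument that Komargodski et al. [14] use for total search problems on functions with short descriptions.

THEOREM 6.1. *Under Assumption A.3, there is a BDA that finds an $\varepsilon$-stationary point in $O\big(np\,(N^3+n\log(n/\varepsilon))\big)$ iterations.*

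PROOF. Let $h=1/\lceil3n/\varepsilon\rceil$. Let $\mathcal H$ be the set of functions $\lfloor f_\theta/h^2\rfloor$ on the grid $X\cap h\mathbb Z^n$, where $\theta$ ranges over the parameters with $|f_\theta|\le1$ on $X$. Such a function is determined by the truth values of $f_\theta(x)<v$ at the grid points $x$ and the thresholds $v\in h^2\mathbb Z\cap[-2,2]$. By F.3 and F.4,

$$\log|\mathcal H|=O\big(p\,(N^3+n\log(1/h))\big).$$

At each grid point, take a most frequent value among the members of $\mathcal H$. Let $x$ minimize the resulting function on the grid. Query $x$ and its at most $2n$ grid neighbors, and delete the members of $\mathcal H$ that contradict the answers. If some answer differs from the chosen value, at most half of $\mathcal H$ survives, and we repeat.

Otherwise, $f(x')>f(x)-h^2$ at each neighbor $x'=x\pm he_i$. Assumption A.3 then gives $\pm g_i\ge-3h/2$ for every feasible coordinate direction. So $g^T(x'-x)\ge-3nh\ge-\varepsilon$ for all $x'\in X$. □

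In all three cases, the master need not know the format. Define the *length* of a polynomial PSP as its total number of variables, constraints and monomials, plus the logarithm of its degree.

COROLLARY 6.1. *Under A.1, A.2 and A.3, respectively, there are BDAs that know nothing else about the subsystems and obtain the outputs above in $L^{O(1)}$, $L^{O(1)}\log\log(1/\varepsilon)$ and $L^{O(1)}\log(1/\varepsilon)$ iterations, where $L$ is the length.*

PROOF. Consider the format with a single subsystem, $k$ local variables and $k$ constraints, in which all coefficients are unknown. Take it affine in $(x,y)$ under A.1, and quadratic otherwise. After padding with zeros, it contains the given problem for all $k$ above a polynomial in $L$. In the nonlinear cases, this uses new local variables to evaluate the monomials by repeated squaring.

Run the algorithm for $k=1,2,4,\dots$. Abandon a run when its list of models becomes empty. Each run respects its iteration bound, and the correctness of a returned solution never depends on the format. □

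**7. Lower bounds.** The following result shows that the three regimes are different. One global variable suffices.

THEOREM 7.1. *Let $n=1$, and let the master know the format.*

(i) *For every $k\ge3$, there is a format of size $O(k)$ on which every exact BDA needs at least $k-2$ iterations under A.1.*

(ii) *There is a fixed format with convex quadratic subproblems on which every BDA needs $\Omega(\log\log(1/\varepsilon))$ iterations under A.2.*

(iii) *There is a fixed format on which every BDA needs $\Omega(\log(1/\varepsilon))$ iterations under A.3.*

PROOF. (i) Take the format in which $f$ is the maximum of $k$ unknown affine functions. An adversary starts with $f=|x|$ and keeps the minimizer unique and unqueried. If the minimizer is about to be queried, the adversary adds a piece with a small positive slope. This piece exceeds $f$ only on a short interval around the minimizer, whose closure contains no earlier query. The minimizer moves to the left end of the interval, and all earlier answers remain valid. Treating the output as one more query, the adversary defeats $k-3$ iterations with at most $k$ pieces.

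(ii) For $0<\theta\le1$, let

$$h_\theta(x)=\min\{2\theta(y_1+y_2)+y_2^2+2y_3:\ y_1+y_2+y_3\ge x-\theta/2,\ y_1\le\theta/2,\ y\ge0\}.$$

This function equals $0$ for $x\le\theta/2$, $2\theta x-\theta^2$ on $[\theta/2,\theta]$, $x^2$ on $[\theta,1]$, and $2x-1$ for $x\ge1$. Put $f_\theta(x)=(h_\theta(x)-\sqrt\varepsilon\,x)/2$, where $\sqrt\varepsilon$ is a second parameter of the format. Let $\theta$ range over the powers of $1/4$ that are at least $8\sqrt\varepsilon$.

There are $\Omega(\log(1/\varepsilon))$ such instances, and they satisfy A.2. Every $\varepsilon$-minimizer is within $2\sqrt\varepsilon$ of $\theta/2$, so no output is correct for two of them. The intervals $[\theta/2,\theta]$ are disjoint. Outside its own interval, the answer of an instance depends only on the query and on the side on which it lies. So each query has at most three possible answers, and $\Omega(\log\log(1/\varepsilon))$ queries are needed.

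(iii) Let $\chi(u)=(3u-u^3)/2$ for $|u|\le1$, and $\chi(u)=\mathrm{sign}(u)$ otherwise. With $\kappa=4\sqrt\varepsilon$, put

$$f_\theta(x)=2\varepsilon x\,\chi\big((x-\theta)/\kappa\big),\qquad\theta\in3\kappa\mathbb Z,\quad|\theta|+\kappa\le1/4 .$$

This is the optimal value of $\varepsilon x(3y-y^3)$ subject to

$$x-\theta=\kappa(y+y_+-y_-),\qquad|y|\le1,\qquad y_\pm\ge0,\qquad y_+(1-y)=y_-(1+y)=0 .$$

The function $f_\theta$ is continuously differentiable, with $|f_\theta''|\le1$ almost everywhere. So A.3 holds with $g=f_\theta'(x)$.

To the left of $[\theta-\kappa,\theta+\kappa]$ the function equals $-2\varepsilon x$, and to the right it equals $2\varepsilon x$. All $\varepsilon$-stationary points therefore lie in this interval. There are $\Omega(\varepsilon^{-1/2})$ disjoint intervals, and again each query has at most three possible answers. □

**8. Conclusions.** We have determined the cost, in subproblem solves, of keeping polynomial subsystems closed. Up to factors polynomial in the problem size, it is constant for linear subproblems, $\log\log(1/\varepsilon)$ for convex Lipschitz masters, and $\log(1/\varepsilon)$ for stationary points of bounded semiconcave masters. Once the master objective is normalized, degeneracy and ill conditioning of the subsystems add nothing to these bounds.

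Two questions remain open. The first is whether a master that runs in polynomial time can attain comparable iteration counts. The second is whether the polynomial dependence on the number $K$ of subsystems can be made logarithmic when each subsystem reports separately.
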